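\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sw}{x_{\rm sw}}
\newcommand{\se}{x_{\rm se}}
\newcommand{\nw}{x_{\rm nw}}
\newcommand{\nee}{x_{\rm ne}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\df}{def}

\begin{document}
\title{The Identifiability Problem for \\ Hidden Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the law of the observations determines a hidden Markov random field. For hidden Markov chains a short window determines the law, equivalence of two models is decidable, and a full rank transition matrix together with distinct emission distributions guarantees identifiability. We examine what remains of these facts in the plane. We construct a strictly positive, weakly coupled field with eight states, full rank interactions and distinct emissions whose observations are independent fair bits. We then prove that under the same hypotheses identifiability is undecidable, already for one-parameter families. At weak coupling a finite window still determines the law, and identifiable families can be learned from one sample at a polynomial rate, but neither the window nor the exponent has a computable bound. In contrast, nearest-neighbor fields on finite grids behave like chains. At every temperature, full rank and distinct emissions identify a $K$-state model on any square of side at least $CK^2\log K$, even if only one bit is observed at each site.
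\end{abstract}

\section{Introduction}

\subsection{Learning Hidden Markov Models}
A hidden Markov model consists of an unobserved Markov process with $K$ states and of noisy observations, each drawn from an \textit{emission distribution} selected by the current state. Before such a model can be learned, one must know whether different parameters can generate the same data. This is the identifiability problem posed by Blackwell and Koopmans \cite{bk}. For chains it has two complementary solutions.

The first solution is algorithmic. Two $K$-state models generate the same process as soon as they agree on $2K-1$ consecutive observations \cite{paz}. The equivalent models can be described completely \cite{iak}, and equivalence can be tested in polynomial time \cite{tzeng}. The second solution is a sufficient condition. Allman, Matias and Rhodes \cite{amr} proved identifiability for generic parameters. Gassiat, Cleynen and Robin \cite{gcr} proved it for a full rank transition matrix and linearly independent emissions. The sharpest result is due to Alexandrovich, Holzmann and Leister \cite{ahl}: for a stationary ergodic chain with a full rank transition matrix, it is enough that the emissions be \textit{distinct}, and $2K+1$ observations then determine the model. Conditions of this kind underlie spectral algorithms and nonparametric estimators \cite{hkz,dgl}.

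In image analysis and spatial statistics the chain is replaced by a Markov random field on a lattice \cite{gg,zbs,kgk}, and much less is known. Comets and Gidas \cite{cg} proved consistency of maximum likelihood, for which identifiability is a prerequisite. Frigessi and Piccioni \cite{fp} treated the planar Ising model with binary noise. Moment methods for graphs with cycles require large girth \cite{av} or several conditionally independent views of each hidden variable \cite{cl}, and a lattice with one observation per site offers neither. On three vertices, unknown noise is known to destroy identifiability \cite{bms}. To our knowledge, it has remained open whether the theorem of \cite{ahl} extends to random fields, and whether the identifiability problem is solvable for strictly positive fields.

Hard constraints are known to make such questions undecidable. A cellular automaton preserves the uniform measure exactly when it is surjective \cite{mk}, and in the plane surjectivity is undecidable \cite{kari}. The image of the uniform measure is a hidden Markov field, but one with forbidden configurations, singular interactions and coinciding emissions. Undecidability results for tensor networks \cite{scarpa} likewise use vanishing entries. None of these examples meets the assumptions of \cite{ahl}.

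\subsection{Our Contribution}
We answer both questions in the negative, and we find a natural class of fields for which the one-dimensional theorem survives.
\begin{itemize}
\item For planar fields with eight neighbors, positivity, full rank and distinct emissions do not imply identifiability, however weak the interaction is (Proposition \ref{prop:counter}). Under the same hypotheses, equivalence and identifiability are undecidable (Proposition \ref{prop:tiling} and Corollary \ref{cor:undec}).
\item At weak coupling a finite window determines the law, and every identifiable compact semialgebraic family can be learned from one sample at a polynomial rate (Proposition \ref{prop:window}). No computable function of $K$ bounds the window or the inverse exponent.
\item For nearest-neighbor fields on finite boxes, full rank and distinct emissions suffice in every dimension and at every temperature (Proposition \ref{prop:ident}). There is no exceptional set of parameters, and the emissions may be linearly dependent. Applied to rows of $L$ sites, the theorem of \cite{ahl} asks for $2K^L+1$ rows and so says nothing about a square image. We need only $O(K^2\log(L\log K))$ rows.
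\end{itemize}

Section \ref{sec:model} introduces the models and the assumptions, and Section \ref{sec:lower} states the negative results. Section \ref{sec:approach} presents the dimension inequality behind the positive result, which is proved in Section \ref{sec:ident}. Learning from one sample is the subject of Section \ref{sec:alg}, and Section \ref{sec:concl} concludes. The remaining proofs are collected in Appendices \ref{app:lower}--\ref{app:window}.

\section{Hidden Markov Fields}
\label{sec:model}

\subsection{Lattice Models}
Let $[K]=\{1,\dots,K\}$ with $K\geqslant 2$. All logarithms are natural. A \textit{first-order} field on a rectangle $\Lambda\subset\Z^2$ has the law
\begin{equation}
\label{eq:first}
\P(X=x)\propto\prod_i h(x_i)\prod_{i} W_1(x_i,x_{i+e_1})\prod_{i} W_2(x_i,x_{i+e_2}),\qquad x\in[K]^\Lambda,
\end{equation}
where the products run over the sites and the edges of $\Lambda$. An interior site has four neighbors. The definition in $\Z^d$ is analogous.

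A \textit{cell} is a unit square of the lattice. We write $x_c=(\sw,\se,\nw,\nee)$ for the states at the corners of a cell $c$. A \textit{second-order} field has the law
\begin{equation}
\label{eq:second}
\P(X=x)\propto\prod_{c\subset\Lambda}\Omega(x_c),
\end{equation}
and an interior site has eight neighbors. By the field on $\Z^2$ we mean a Gibbs measure with the same weights.

Given $X$, the observations $Y_i$ are independent, and $Y_i$ has distribution $f_{X_i}$. The emissions $f_1,\dots,f_K$ are probability measures on an arbitrary measurable space.

\subsection{Technical Assumptions}
The first three assumptions are the lattice versions of those in \cite{ahl}.
\begin{enumerate}[label=\textbf{[A\arabic*]},leftmargin=*]
\item\label{a1} \textbf{Positivity.} All weights in (\ref{eq:first}) or (\ref{eq:second}) are strictly positive.
\item\label{a2} \textbf{Full Rank.} For any two neighboring interior sites $i,j$ and any configuration of the other sites, the conditional joint law of $(X_i,X_j)$ is an invertible $K\times K$ matrix. For a chain this says that the transition matrix has full rank. For a first-order field it says that $W_1$ and $W_2$ are invertible, as in every Ising or Potts model with nonzero couplings.
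\item\label{a3} \textbf{Distinct Emissions.} If $k\neq l$, then $f_k\neq f_l$.
\item\label{a4} \textbf{Weak Coupling.} $\|\Omega-1\|_\infty\leqslant\eta$, where $\eta$ is the constant in Lemma \ref{lem:weak}.
\end{enumerate}

\begin{lemma}[High Temperature, {\cite[Ch.~8]{georgii}}, \cite{israel}]
\label{lem:weak}
There is a rational $\eta\in(0,1/4)$ such that the following holds for every $K$ on the set $\|\Omega-1\|_\infty<2\eta$. The Gibbs measure on $\Z^2$ is unique and stationary. The probability of each finite configuration is a real analytic function of $\Omega$. For every finite $B\subset\Z^2$ there is a constant $C_B$, independent of $\Omega$, such that
\begin{equation}
\label{eq:cov}
\sum_{i\in\Z^2}\left|{\rm Cov}\left(\psi(X_B),\psi(X_{B+i})\right)\right|\leqslant C_B\qquad\text{whenever }|\psi|\leqslant1.
\end{equation}
\end{lemma}

\begin{rem}
Assumption \ref{a4} strengthens the negative results, since it shows that they are not caused by phase transitions. It is not used in Sections \ref{sec:approach} and \ref{sec:ident}.
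\end{rem}

\section{Problem Formulation and Lower Bounds}
\label{sec:lower}

\begin{definition}
Two models are equivalent if their observations have the same law. A family of models is identifiable if any two equivalent members differ only by a relabeling of the hidden states.
\end{definition}

In this section the fields live on $\Z^2$. Our examples have the further property that their restriction to any rectangle is exactly (\ref{eq:second}), so they also apply to finite images.

\begin{prop}[Distinct Emissions Do Not Suffice]
\label{prop:counter}
There is a second-order model with $K=8$ and binary observations that satisfies \ref{a1}--\ref{a4} and whose observations are independent fair bits. Moreover, $\|\Omega-1\|_\infty$ can be taken arbitrarily small.
\end{prop}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The interaction in this example has full rank and yet leaves no trace in the data. It can be added to other interactions without changing the law of $Y$, and we use it to conceal a tiling problem.

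A \textit{tile} is a unit square whose edges carry colors from $\{0,\dots,q\}$. The \textit{blank} tile has color $0$ on all edges. Let $\mathcal{T}$ be a nonempty finite set of non-blank tiles. A \textit{finite tiling} places on every cell either the blank tile or a tile from $\mathcal{T}$, so that the colors on shared edges agree and only finitely many cells are non-blank. These cells form the \textit{support}. Let $b(\mathcal{T})$ be the smallest size of a nonempty support, with $b(\mathcal{T})=\infty$ if there is none.

\begin{lemma}[Finite Tiling Problem, \cite{kari}]
\label{lem:kari}
No algorithm decides, given $\mathcal{T}$, whether $b(\mathcal{T})<\infty$.
\end{lemma}

\begin{prop}
\label{prop:tiling}
From $\mathcal{T}$ one can compute an integer $K$, binary emissions, a number $\theta_0>0$ and a segment of weights $\Omega_\theta=\Omega_0+\theta U$, $0\leqslant\theta\leqslant\theta_0$, all described by rational numbers, such that every member of the family satisfies \ref{a1}--\ref{a4} and the following holds with $b=b(\mathcal{T})$.
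\begin{enumerate}[label=(\roman*)]
\item On every rectangle with fewer than $b$ cells the observations are independent fair bits for all $\theta$. In particular, if $b=\infty$, then all members are equivalent.
\item If $b<\infty$, then no two members are equivalent. For one sample observed on a square with $n$ sites,
\begin{equation}
\label{eq:minimax}
c\,n^{-1/(2b)}\leqslant\inf_{\widehat\theta}\sup_{0\leqslant\theta\leqslant\theta_0}\E_\theta|\widehat\theta-\theta|\leqslant C\,n^{-1/(2b)},
\end{equation}
where $c,C>0$ depend only on $\mathcal{T}$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{corollary}
\label{cor:undec}
Consider second-order models with rational parameters and binary observations that satisfy \ref{a1}--\ref{a4}.
\begin{enumerate}[label=(\roman*)]
\item It is undecidable whether two models are equivalent, and whether a segment of models is identifiable.
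\item There is no computable function $w(K)$ such that agreement on a square of side $w(K)$ implies equivalence of $K$-state models.
\item There is no computable function $B(K)$ such that the parameter of every identifiable segment of $K$-state models can be estimated with risk $O(n^{-1/B(K)})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Lemma \ref{lem:kari} and Proposition \ref{prop:tiling}, applied to the segment and to its endpoints. If $b<\infty$, a function as in (ii) gives $b\leqslant w(K)^2$, and a function as in (iii) gives $2b\leqslant B(K)$. A smallest support is connected, because each of its edge-connected components supports a finite tiling. A computable bound on $b$ would therefore allow us to decide whether $b<\infty$ by exhaustive search.
\end{proof}

\section{Approach}
\label{sec:approach}
We now turn to first-order fields. Their rows form a Markov chain on $[K]^N$, where $N$ is the length of a row. The key step in identifying a chain is to show that the conditional expectations of functions of past observations span all functions of the present state. The usual argument gains one dimension per step, which would take about $K^N$ rows. We show that the gains made at different sites of a row combine, so that two rows close a fixed fraction of the gap on the logarithmic scale.

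For a linear space $\mathcal{B}$ of operators and a subspace $V$, let $\mathcal{B}V=\spn\{Bv: B\in\mathcal{B},\ v\in V\}$.

\begin{definition}
The deficiency of a nonzero subspace $V\subset(\R^K)^{\otimes N}$ is
\begin{equation}
\df(V)=N\log K-\log\dim V.
\end{equation}
\end{definition}

\begin{lemma}[Contraction of the Deficiency]
\label{lem:contract}
For $j\in[N]$, let $W_j$ be an invertible $K\times K$ matrix with no zero entry. Let $\Phi_j$ and $\Phi_j'$ be diagonal matrices, each with $K$ distinct diagonal entries, and put
\begin{equation}
\label{eq:block}
\mathcal{B}=\bigotimes_{j=1}^N\spn\{W_j,\ W_j\Phi_j,\ \Phi_j'W_j,\ \Phi_j'W_j\Phi_j\}.
\end{equation}
Then $\df(\mathcal{B}V)\leqslant(1-K^{-2})\df(V)$ for every nonzero subspace $V$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:growth}.
\end{proof}

The contraction factor depends neither on $N$ nor on the matrices. This lets us treat a class much larger than (\ref{eq:first}).

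\begin{definition}
\label{def:layered}
A layered model has sites $(t,j)\in[L]\times[N]$, layers $X_t=(X_{t,1},\dots,X_{t,N})$, and hidden law
\begin{equation}
\label{eq:layered}
\P(X=x)\propto\prod_{t=1}^LD_t(x_t)\prod_{t=1}^{L-1}\prod_{j=1}^NW_{t,j}(x_{t,j},x_{t+1,j}).
\end{equation}
Here the $D_t$ are arbitrary positive functions on $[K]^N$, and the $W_{t,j}$ are invertible matrices with positive entries. Each site has its own emissions $f_1^{t,j},\dots,f_K^{t,j}$, which are distinct.
\end{definition}

Set
\begin{equation}
\label{eq:s}
s=\left\lceil K^2\log(2N\log K)\right\rceil,
\end{equation}
and call a layer $t$ \textit{deep} if $4s<t\leqslant L-4s$.

\begin{lemma}
\label{lem:proxy}
In a layered model, for every deep layer $t$ and every $x\in[K]^N$ there are bounded functions $g^t_x$ of $Y_1,\dots,Y_{t-1}$ and $h^t_x$ of $Y_{t+1},\dots,Y_L$ such that
\begin{equation}
\label{eq:proxy}
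\E[g^t_x\mid X_t]=\E[h^t_x\mid X_t]=\one\{X_t=x\}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:growth}.
\end{proof}

\section{Identification of First-Order Fields}
\label{sec:ident}
With Lemma \ref{lem:proxy} in hand, we can use the three-view argument of \cite{kruskal,amr,ahl}, which we give in full. As in \cite{ahl}, the competing model needs no positivity, rank or distinctness assumption.

\begin{prop}
\label{prop:ident}
Consider a layered model with $L>8s$. Let $X'$ be any hidden field on the same sites, with $K'\leqslant K$ states and arbitrary site-dependent emissions, whose layers form a Markov chain. If the two models are equivalent, then $K'=K$. Moreover, after the states of $X'$ are relabeled at each site, the two models have the same emissions on the deep layers, and the deep hidden layers have the same joint law.
\end{prop}
\begin{proof}
Fix a deep layer $t$ and drop it from the notation. Primes refer to the second model. Let $\pi$ and $\pi'$ be the laws of $X_t$ and $X_t'$. For $x\in[K]^N$ and $z$ in the support of $\pi'$, put
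\begin{equation}
G_{xz}=\E'[g_x\mid X_t'=z],\qquad H_{xz}=\E'[h_x\mid X_t'=z].
\end{equation}
For $j\in[N]$ and a bounded function $\psi$, write $f\psi=\int\psi\,df$. The matrix $Q_j(\psi)$ with entries $\E[g_x\,\psi(Y_{t,j})\,h_{\tilde x}]$ is the same in both models. In each model, the observations before, on and after layer $t$ are independent given the hidden layer. Hence
\begin{equation}
\label{eq:three}
Q_j(\psi)=\diag\left(\pi(x)\,f^j_{x_j}\psi\right)=G\,\diag\left(\pi'(z)\,f'^{\,j}_{z_j}\psi\right)H^\top.
\end{equation}
For $\psi=1$ this matrix has rank $K^N$. Therefore $K'=K$, the law $\pi'$ has full support, and $G$ and $H$ are invertible. Multiplying (\ref{eq:three}) on the right by $Q_j(1)^{-1}G$ gives
\begin{equation}
\diag\left(f^j_{x_j}\psi\right)G=G\,\diag\left(f'^{\,j}_{z_j}\psi\right).
\end{equation}
Thus $G_{xz}\neq0$ implies $f^j_{x_j}=f'^{\,j}_{z_j}$ for all $j$. Every row of $G$ is nonzero, so each of the $K$ distinct emissions at site $j$ occurs among the $K$ emissions of the second model. Relabel so that $f'^{\,j}_k=f^j_k$. Then $G$ is diagonal, and by (\ref{eq:three}) so is $H$.

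Computing the means of $g_x$, $h_x$ and $g_xh_x$ in both models, we obtain
\begin{equation}
\pi(x)=G_{xx}\pi'(x)=H_{xx}\pi'(x)=G_{xx}H_{xx}\pi'(x).
\end{equation}
It follows that $G=H=I$ and $\pi=\pi'$. In other words, (\ref{eq:proxy}) holds in the second model with the same functions. If $t$ and $t+1$ are both deep, then in each model the mean of $g^t_xh^{t+1}_{\tilde x}$ is the probability that these two hidden layers equal $(x,\tilde x)$. The laws of consecutive deep layers therefore agree, and the Markov property gives equality of the joint laws.
\end{proof}

\begin{corollary}
\label{cor:first}
Let $N=L^{d-1}$ in (\ref{eq:s}) and suppose that $L\geqslant8s+3$. Consider first-order models on $\{1,\dots,L\}^d$ with at most $K$ states that satisfy \ref{a1}--\ref{a3}, with a free boundary or any fixed boundary configuration. In this class, the law of the observations determines the number of states and, up to relabeling, the emissions and the conditional law of an interior site given its neighbors. For $d=2$ it suffices that $L\geqslant CK^2\log K$, where $C$ is an absolute constant.
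\end{corollary}
\begin{proof}
Slice the box along one axis, and absorb the interactions inside a slice and the boundary terms into $D_t$. This gives a layered model with at least three deep layers. Given two equivalent models, apply Proposition \ref{prop:ident}, taking as the layered model one with the larger number of states. The relabelings at different sites coincide, because the emissions are distinct and common to all sites. Three consecutive deep layers contain an interior site together with all its neighbors. The last claim follows from (\ref{eq:s}).
\end{proof}

\section{Algorithm}
\label{sec:alg}
We return to weakly coupled fields on $\Z^2$ and show that the quantities in Corollary \ref{cor:undec}, although not computably bounded, are finite. Let the observations take $m$ values. A model is then a point $\vartheta=(\Omega,f_1,\dots,f_K)$ of a Euclidean space. Let $\rho(\vartheta,\vartheta')$ be the Euclidean distance minimized over relabelings, and let $p_w(\vartheta)$ be the law of the observations on a $w\times w$ square.

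Algorithm \ref{alg} treats the translates of a window inside a single sample as repeated measurements. For fully observed fields, such pooling is used in \cite{ct} on the lattice and in \cite{st} on geometric graphs.

\begin{algorithm}[h]
\caption{Window Matching}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE a compact family $\Theta$, a side $w$, one sample on an $L\times L$ square
\STATE compute the empirical law $\widehat p$ of the $(L-w+1)^2$ windows of size $w\times w$;
\STATE return a point $\widehat\vartheta\in\Theta$ that minimizes $\|p_w(\vartheta)-\widehat p\|$.
\end{algorithmic}
\end{algorithm}

\begin{prop}
\label{prop:window}
For all $K$ and $m$ there is a finite $w$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Two models that satisfy \ref{a4} are equivalent if and only if $p_w(\vartheta)=p_w(\vartheta')$.
\item Let $\Theta$ be an identifiable compact semialgebraic family that satisfies \ref{a4}. There are constants $B$ and $C$ such that, for $L\geqslant2w$ and $n=L^2$, Algorithm \ref{alg} achieves
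\begin{equation}
\sup_{\vartheta\in\Theta}\E_\vartheta\,\rho(\widehat\vartheta,\vartheta)\leqslant Cn^{-1/(2B)}.
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:window}.
\end{proof}

\section{Conclusions}
\label{sec:concl}
The conditions that identify a hidden Markov chain do not identify a hidden Markov random field. Even at high temperature, no algorithm can tell which families satisfying these conditions are identifiable. The identifiable ones can be learned from one sample at a polynomial rate, but the exponent admits no computable bound. For nearest-neighbor fields on large finite boxes the one-dimensional theorem holds in full.

Our positive result has two limits. It gives no bound on the conditioning of the problem, and it does not cover mixtures of boundary conditions. In particular, we do not know whether \ref{a1}--\ref{a3} identify every first-order field on the infinite lattice.

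\appendices
\section{Lower Bounds}
\label{app:lower}
Throughout this appendix the hidden states are the points of $\{-1,1\}^r$ with $r\geqslant3$, so $K=2^r$. The coordinates of a state are denoted by $\sigma_1,\dots,\sigma_r$, and $\langle\cdot\rangle$ is the average over independent uniform states. The observations take the values $y=\pm1$, with
\begin{equation}
\label{eq:emission}
f_x(y)=\frac{1+y\phi(x)}{2},\qquad\phi=\sum_{l=1}^r2^{-l}\sigma_l.
\end{equation}
Since $|\phi|<1$ and $\phi$ is injective, \ref{a3} holds.

Call a function of a cell \textit{centered} if its average over any one corner vanishes when the other corners are fixed. Centered weights define unilateral fields of the kind studied in \cite{pickard}.

\begin{lemma}
\label{lem:box}
If $\Omega-1$ is centered and \ref{a4} holds, then the restriction of the Gibbs measure to a rectangle $\Lambda$ is $K^{-|\Lambda|}\prod_{c\subset\Lambda}\Omega(x_c)$. Consequently,
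\begin{equation}
\label{eq:density}
2^{|\Lambda|}\,\P(Y_\Lambda=y)=\Big\langle\prod_{c\subset\Lambda}\Omega(x_c)\prod_{u\in\Lambda}\left(1+y_u\phi(x_u)\right)\Big\rangle.
\end{equation}
\end{lemma}
\begin{proof}
Average the product over the sites of an outer row or column, one at a time, starting at a corner. When a site is reached, it occurs in at most one remaining factor, and that factor averages to one. So the stated laws are normalized and consistent, and they define a field on $\Z^2$. Given the rest of any large rectangle, the conditional law on a finite set is the one prescribed by $\Omega$. The field is therefore a Gibbs measure, and it is the only one by Lemma \ref{lem:weak}.
\end{proof}

Let $\alpha=\sigma_1\sigma_2$, $\beta=\sigma_2\sigma_3$ and $\Delta(x,x')=\one\{x=x'\}-1/K$. Define four centered functions, which we call \textit{fillers}:
\begin{align}
T_1&=\alpha(\se)\,\beta(\nw)\,\Delta(\sw,\nee), & T_2&=\alpha(\se)\,\beta(\sw)\,\Delta(\nw,\nee),\nonumber\\
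T_3&=\alpha(\se)\,\beta(\nee)\,\Delta(\sw,\nw), & T_4&=\beta(\sw)\,\alpha(\nee)\,\Delta(\se,\nw).
\end{align}
The first three depend on $\se$ only through the factor $\alpha$, and we call them \textit{right} fillers. The last depends on $\sw$ only through the factor $\beta$, and we call it the \textit{left} filler.

\begin{lemma}[Fillers Are Invisible]
\label{lem:invisible}
Assign to each cell $c\subset\Lambda$ a function $F_c$ that is either a filler or independent of the coordinates $\sigma_1,\sigma_2,\sigma_3$ of its corners. If at least one filler is used, then for every $y$,
\begin{equation}
\Big\langle\prod_{c\subset\Lambda}F_c(x_c)\prod_{u\in\Lambda}\left(1+y_u\phi(x_u)\right)\Big\rangle=0.
\end{equation}
\end{lemma}
\begin{proof}
Take the lowest row of cells that contains a filler. In this row, take a maximal run $c_1,\dots,c_k$ of consecutive fillers, ordered from left to right. The bottom corners of these cells belong to no filler outside the run. Choose a site $u$ as follows.
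\begin{itemize}
\item If $c_1$ carries the left filler, let $u$ be its southwest corner.
\item Otherwise, if $c_k$ carries a right filler, let $u$ be its southeast corner.
\item Otherwise the run begins with a right filler and ends with the left one. So some right filler is immediately followed by the left one. Let $u$ be their common bottom corner.
\end{itemize}
In these three cases the product of all fillers depends on $x_u$ only through the factor $\beta$, $\alpha$ or $\alpha\beta=\sigma_1\sigma_3$, respectively. Each of these is a monomial of degree two. The only other factor that depends on the first three coordinates of $x_u$ is $1+y_u\phi(x_u)$, which is affine. The average over these three coordinates is therefore zero.
\end{proof}

\begin{lemma}[Fillers Give Full Rank]
\label{lem:rank}
There is $a\in\Z^4$ such that $\Omega=1+\varepsilon\sum_{l=1}^4a_lT_l$ satisfies \ref{a2} for all sufficiently small $\varepsilon>0$.
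\end{lemma}
\begin{proof}
Fix neighbors $i,j$ and the states of the other sites. Up to positive scalings of its rows and columns, the conditional law of $(X_i,X_j)$ is the product of $\Omega$ over the one or two cells that contain both sites. As a matrix, this product equals
\begin{equation}
\one\one^\top+\varepsilon M(a)+O(\varepsilon^2),
\end{equation}
where $M(a)$ is the sum of $\sum_la_lT_l$ over these cells. The matrix $M(a)$ is linear in $a$ and has zero row and column sums. Let $M^\circ(a)$ be its restriction to $\one^\perp$. Splitting $\R^K$ into $\R\one$ and $\one^\perp$, we see that the determinant of the product is
\begin{equation}
K\varepsilon^{K-1}\det M^\circ(a)+O(\varepsilon^K).
\end{equation}

We claim that the polynomial $\det M^\circ(a)$ is not identically zero. Regard $\Delta$ as a matrix and $\alpha,\beta$ as column vectors, and set one coefficient $a_l$ to one and the others to zero.
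\begin{itemize}
\item For a southwest--northeast pair, $T_1$ gives $M=\pm\Delta$.
\item For a southeast--northwest pair, $T_4$ gives $M=\pm\Delta$.
\item For a horizontal pair, $T_2$ gives $M=\pm\Delta+\kappa\beta\alpha^\top$ with a scalar $\kappa$. The two terms come from the cells below and above.
\item For a vertical pair, $T_3$ gives $M=\pm\Delta+\kappa\alpha\beta^\top$ with a scalar $\kappa$. The two terms come from the cells on the right and on the left.
\end{itemize}
On $\one^\perp$ the matrix $\Delta$ is the identity. The rank one terms are nilpotent because $\alpha^\top\beta=0$. So $M^\circ$ is invertible in each case, which proves the claim. Only finitely many polynomials arise, and some integer vector $a$ is a zero of none of them.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take $r=3$ and the weight from Lemma \ref{lem:rank} with $\varepsilon$ small. Then \ref{a1}--\ref{a4} hold. Expand the product over cells in (\ref{eq:density}). By Lemma \ref{lem:invisible}, only the term without fillers survives, and it equals one.
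\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tiling}]
\textit{Construction.} Let $r=4+4q$. For $k=1,\dots,q$ put $\xi_k=\sigma_{4k+1}\sigma_{4k+2}$ and $\zeta_k=\sigma_{4k+3}\sigma_{4k+4}$, and let $\xi_0=\zeta_0=1$. For a tile $\tau\in\mathcal{T}$ with west, east, south and north colors $\mathsf{w},\mathsf{e},\mathsf{s},\mathsf{n}$, define
\begin{equation}
U_\tau=(\sigma_4\xi_{\mathsf w}\zeta_{\mathsf s})(\sw)\cdot(\sigma_4\xi_{\mathsf e})(\se)\cdot(\sigma_4\zeta_{\mathsf n})(\nw)\cdot\sigma_4(\nee).
\end{equation}
This function is centered, since each factor contains $\sigma_4$. Let $U=\sum_{\tau\in\mathcal{T}}U_\tau$.

For rational weights, \ref{a2} amounts to checking finitely many determinants. By Lemma \ref{lem:rank}, a search over $a$ and rational $\varepsilon$ finds a weight $\Omega_0=1+\varepsilon\sum_la_lT_l$ that satisfies \ref{a2} and $\|\Omega_0-1\|_\infty\leqslant\eta/2$. For $\Omega_\theta=\Omega_0+\theta U$, these determinants are rational polynomials in $\theta$ that do not vanish at zero. We can thus compute a rational $\theta_0>0$ such that \ref{a1}--\ref{a4} hold on $[0,\theta_0]$.

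\textit{The law of the observations.} Expand (\ref{eq:density}). By Lemma \ref{lem:invisible} we may drop every term that contains a filler. Each remaining term places a tile from $\mathcal{T}$ on the cells of some set $S$, and has the coefficient $\theta^{|S|}$. Regard all other cells of the plane as blank.

Consider a site $u$ and the cell whose southwest corner is $u$. Let $\mathsf w$ and $\mathsf s$ be the west and south colors of this cell. Let $\mathsf e'$ be the east color of the cell to its left, and $\mathsf n'$ the north color of the cell below it. If $u$ belongs to $k_u$ cells of $S$, then it contributes the factor
\begin{equation}
\left\langle\sigma_4^{k_u}\,\xi_{\mathsf w}\xi_{\mathsf e'}\,\zeta_{\mathsf s}\zeta_{\mathsf n'}\,(1+y_u\phi)\right\rangle.
\end{equation}
If $\mathsf w\neq\mathsf e'$ or $\mathsf s\neq\mathsf n'$, the monomial has degree at least two and the factor vanishes. Otherwise the factor is $1$ for even $k_u$ and $y_u/16$ for odd $k_u$. Every edge of a cell of $S$ is tested in this way, at its lower or its left endpoint. So the surviving terms are exactly the finite tilings with support in $\Lambda$.

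Let $\nu(S)$ be the number of finite tilings with support $S$. Let $\partial S$ be the set of sites that belong to an odd number of cells of $S$, and write $y^A=\prod_{u\in A}y_u$. We have shown that
\begin{equation}
\label{eq:law}
2^{|\Lambda|}\,\P_\theta(Y_\Lambda=y)=\sum_{S}\nu(S)\,\theta^{|S|}\,16^{-|\partial S|}\,y^{\partial S},
\end{equation}
where $S$ runs over the sets of cells of $\Lambda$. If $\Lambda$ has fewer than $b$ cells, only the empty set contributes. This proves (i).

The map $S\mapsto\partial S$ is additive modulo two. If $S$ is nonempty, then $\partial S$ contains the southwest corner of the leftmost cell in the lowest row of $S$. So the map is injective, and (\ref{eq:law}) is a Fourier expansion. In particular,
\begin{equation}
\label{eq:moment}
\E_\theta Y^{\partial S}=\nu(S)\,\theta^{|S|}\,16^{-|\partial S|}.
\end{equation}
Note also that $\nu$ is multiplicative over the edge-connected components of $S$.

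\textit{Upper bound.} Let $b<\infty$ and fix a support $S$ of size $b$. By (\ref{eq:moment}), $\E_\theta Y^{\partial S}=\gamma\theta^b$ with $\gamma>0$, so no two members are equivalent. Let $\widehat\mu$ be the average of $Y^{\partial S+i}$ over the translates $S+i$ that lie in the observed square. For large $n$ there are at least $n/2$ of them. By (\ref{eq:moment}) and multiplicativity, translates without a common site give uncorrelated terms. Hence ${\rm Var}(\widehat\mu)=O(1/n)$ uniformly in $\theta$. The estimator $\widehat\theta=(\max\{\widehat\mu,0\}/\gamma)^{1/b}$ satisfies
\begin{equation}
|\widehat\theta-\theta|\leqslant|\widehat\mu/\gamma-\theta^b|^{1/b},
\end{equation}
and Jensen's inequality gives the upper bound in (\ref{eq:minimax}). Small values of $n$ are absorbed into $C$.

\textit{Lower bound.} Let $\ell=|\mathcal{T}|$, so that $\nu(S)\leqslant\ell^{|S|}$. An edge-connected set of $k$ cells can be traversed by a walk of fewer than $2k$ steps, so at most $16^k$ such sets contain a given cell. The law $\P_0$ is uniform. Parseval's identity and multiplicativity give
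\begin{align}
1+\chi^2(\P_\theta\,\|\,\P_0)&\leqslant\sum_S\nu(S)^2\theta^{2|S|}
\leqslant\prod_{\substack{S\neq\emptyset\\ \text{connected}}}\left(1+\nu(S)^2\theta^{2|S|}\right)\nonumber\\
&\leqslant\exp\Big(n\sum_{k\geqslant b}(16\ell^2\theta^2)^k\Big).
\end{align}
Take $\theta=\min\{\theta_0,1/(8\ell)\}\,n^{-1/(2b)}$. Then $16\ell^2\theta^2\leqslant n^{-1/b}/4$, and the exponent is at most $1/3$. So the total variation distance between $\P_\theta$ and $\P_0$ is at most $\frac12\sqrt{e^{1/3}-1}<\frac12$. For every estimator,
\begin{equation}
\E_0|\widehat\theta|+\E_\theta|\widehat\theta-\theta|\geqslant\theta\sum_y\min\{\P_0(y),\P_\theta(y)\}\geqslant\frac\theta2,
\end{equation}
which gives the lower bound in (\ref{eq:minimax}).
\end{proof}

\section{Growth of Subspaces}
\label{app:growth}

\begin{proof}[Proof of Lemma \ref{lem:contract}]
Put $\varepsilon=K^{-2}$ and $\Psi_j=W_j^{-1}\Phi_j'W_j$. Let $\mathcal{G}_j=\spn\{I,\Phi_j,\Psi_j\}$, and let $\mathcal{M}_j$ be the space of all $K\times K$ matrices. Both act on the $j$-th tensor factor. The space $\mathcal{B}V$ contains the image of $\mathcal{G}_1\cdots\mathcal{G}_NV$ under the invertible map $\bigotimes_jW_j$. It is therefore enough to bound the dimension of $\mathcal{G}_1\cdots\mathcal{G}_NV$ from below.

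\textit{One site.} We first show that for every nonzero subspace $U\subset(\R^K)^{\otimes N}$,
\begin{equation}
\label{eq:onesite}
\log\dim\mathcal{G}_jU\geqslant(1-\varepsilon)\log\dim U+\varepsilon\log\dim\mathcal{M}_jU.
\end{equation}
Drop the index $j$. The first $K$ powers of $\Phi$, starting from $I$, span all diagonal matrices, and so do those of $\Phi'$. Moreover, $e_ke_k^\top We_le_l^\top=W_{kl}\,e_ke_l^\top$ with $W_{kl}\neq0$. Hence the $K^2$ words
\begin{equation}
\Psi^a\Phi^c=W^{-1}(\Phi')^aW\Phi^c,\qquad0\leqslant a,c<K,
\end{equation}
span $\mathcal{M}$. List them in the lexicographic order of $(a,c)$, and let $\delta=\dim\mathcal{G}U-\dim U$. Each word other than $I$ has the form $B\Phi$ or $B\Psi$ for an earlier word $B$. It maps $U$ into $B\mathcal{G}U$, which contains $BU$ with codimension at most $\delta$. So each word adds at most $\delta$ dimensions to the span of the earlier images, and $\dim\mathcal{M}U\leqslant\dim U+K^2\delta$. Equivalently,
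\begin{equation}
\dim\mathcal{G}U\geqslant(1-\varepsilon)\dim U+\varepsilon\dim\mathcal{M}U.
\end{equation}
Concavity of the logarithm gives (\ref{eq:onesite}).

\textit{All sites.} Let $J\subset[N]$ contain each index independently with probability $\varepsilon$, and put $\mathcal{M}_J=\prod_{j\in J}\mathcal{M}_j$. Operators on different factors commute. Applying (\ref{eq:onesite}) for $j=1,\dots,N$ in turn, we get
\begin{equation}
\label{eq:random}
\log\dim\mathcal{G}_1\cdots\mathcal{G}_NV\geqslant\E\log\dim\mathcal{M}_JV.
\end{equation}

\textit{Leading words.} Order $[K]^N$ lexicographically. The leading word of a nonzero vector is the smallest word in its support. By Gaussian elimination, the set $A$ of leading words of the vectors in $V$ has exactly $\dim V$ elements.

Suppose that $v\in V$ has leading word $x$, and that $x'$ agrees with $x$ outside $J$. Apply to $v$ the operator $\bigotimes_{j\in J}e_{x'_j}e_{x_j}^\top\in\mathcal{M}_J$. It keeps the words that agree with $x$ on $J$, and replaces their letters on $J$ by those of $x'$. This preserves their order, so the resulting vector has leading word $x'$. Hence
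\begin{equation}
\label{eq:leading}
\dim\mathcal{M}_JV\geqslant K^{|J|}\,|A_{J^c}|,
\end{equation}
where $A_{J^c}$ is the projection of $A$ onto the coordinates outside $J$.

We finish with Shearer's entropy argument \cite{shearer}. Let $Z$ be uniform on $A$, and let $\mathsf{H}$ denote entropy. For each fixed $J$,
\begin{equation}
\log|A_{J^c}|\geqslant\mathsf{H}(Z_{J^c})\geqslant\sum_{j\notin J}\mathsf{H}(Z_j\mid Z_1,\dots,Z_{j-1}).
\end{equation}
The mean of the right-hand side over $J$ is $(1-\varepsilon)\mathsf{H}(Z)=(1-\varepsilon)\log\dim V$. Together with (\ref{eq:random}) and (\ref{eq:leading}), this yields
\begin{equation}
\log\dim\mathcal{B}V\geqslant\varepsilon N\log K+(1-\varepsilon)\log\dim V,
\end{equation}
which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proxy}]
At each site choose a bounded function $\psi_{t,j}$ whose means under the $K$ emissions are distinct. Such a function exists, because each coincidence of two means defines a proper subspace of the bounded functions, and finitely many proper subspaces do not cover a real vector space. Let $\Phi_{t,j}$ be the diagonal matrix of these means, and set
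\begin{equation}
\mathcal{F}_t=\bigotimes_j\spn\{I,\Phi_{t,j}\},\qquad\mathbf{W}_t=\bigotimes_jW_{t,j},\qquad A_t=\mathbf{W}_t^\top\diag(D_t).
\end{equation}
The matrices $A_t$ are invertible. Every $F_k\in\mathcal{F}_k$ has the form $\diag(\E[\varphi_k(Y_k)\mid X_k=\cdot\,])$ for a bounded function $\varphi_k$. By (\ref{eq:layered}),
\begin{equation}
\label{eq:forward}
\E\Big[\prod_{k<t}\varphi_k(Y_k)\,\Big|\,X_t=x\Big]=\frac{(A_{t-1}F_{t-1}\cdots A_1F_1\one)(x)}{(A_{t-1}\cdots A_1\one)(x)}.
\end{equation}
The denominator is positive. To obtain the functions $g^t_x$, it is thus enough to show that the numerators span $(\R^K)^{\otimes N}$. We may assume that $t=4s+1$, since in later layers we can take $F_k=I$.

Group the first $4s$ layers in pairs. For $l=1,\dots,2s$, let
\begin{equation}
\mathcal{C}_l=A_{2l}\mathcal{F}_{2l}A_{2l-1}\mathcal{F}_{2l-1}=A_{2l}\left(\mathcal{F}_{2l}\mathbf{W}_{2l-1}^\top\mathcal{F}_{2l-1}\right)\diag(D_{2l-1}),
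\end{equation}
where a product of spaces denotes the span of the products of their elements. The space in parentheses has the form (\ref{eq:block}), and so does its transpose. The two outer factors are invertible. By Lemma \ref{lem:contract}, each of $\mathcal{C}_l$ and $\mathcal{C}_l^\top$ multiplies the deficiency by at most $1-K^{-2}$.

Suppose that a vector $z\neq0$ is orthogonal to $\mathcal{C}_{2s}\cdots\mathcal{C}_1\one$. Then the subspaces
\begin{equation}
\mathcal{C}_s\cdots\mathcal{C}_1\one\qquad\text{and}\qquad\mathcal{C}_{s+1}^\top\cdots\mathcal{C}_{2s}^\top z
\end{equation}
are orthogonal to each other. By (\ref{eq:s}), each has deficiency at most
\begin{equation}
(1-K^{-2})^sN\log K\leqslant e^{-s/K^2}N\log K\leqslant\tfrac12<\log2.
\end{equation}
So each has dimension greater than $K^N/2$, which is impossible. This gives the functions $g^t_x$. Reversing the order of the layers gives the functions $h^t_x$.
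\end{proof}

\section{Finite Windows}
\label{app:window}
We use two facts from real analytic geometry. A Noetherian argument of the same kind is applied to tensor networks in \cite{msv}.

\begin{lemma}[\cite{frisch}]
\label{lem:frisch}
The ring of germs of real analytic functions along a compact semianalytic set is Noetherian.
\end{lemma}

\begin{lemma}[\L ojasiewicz's Inequality, {\cite[Thm.~6.4]{bm}}]
\label{lem:loj}
Let $F$ and $G$ be continuous subanalytic functions on a compact subanalytic set, and suppose that $G$ vanishes wherever $F$ does. Then $|G|^B\leqslant C|F|$ for some $B\geqslant1$ and $C>0$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:window}]
The models that satisfy \ref{a4} form a compact polytope $\mathcal{P}$. For each $w$, the coordinates of $p_w$ are polynomials in the emission probabilities whose coefficients are analytic in $\Omega$, by Lemma \ref{lem:weak}. So they extend analytically to a neighborhood of $\mathcal{P}$.

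Let $\mathcal{I}_w$ be the ideal generated by the coordinates of $p_w(\vartheta)-p_w(\vartheta')$ in the ring of analytic germs along $\mathcal{P}\times\mathcal{P}$. Since $p_w$ is a marginal of $p_{w+1}$, these ideals increase. By Lemma \ref{lem:frisch} they are constant from some $w$ on. Two models that agree on a square of this side agree on all squares, and so they are equivalent. This proves (i).

If $\Theta$ is identifiable, then by (i) the function $\rho$ vanishes on $\Theta\times\Theta$ wherever $\|p_w(\vartheta)-p_w(\vartheta')\|$ does. Lemma \ref{lem:loj} and the definition of $\widehat\vartheta$ give
\begin{equation}
\label{eq:loj}
\rho(\widehat\vartheta,\vartheta)^B\leqslant C\|p_w(\widehat\vartheta)-p_w(\vartheta)\|\leqslant2C\|\widehat p-p_w(\vartheta)\|.
\end{equation}
By stationarity, $\widehat p$ is unbiased. For two disjoint windows, the covariance of two pattern indicators equals the covariance of their conditional expectations given $X$, which is controlled by (\ref{eq:cov}). Each window overlaps fewer than $4w^2$ others, and there are at least $n/4$ windows. Therefore $\E_\vartheta\|\widehat p-p_w(\vartheta)\|^2=O(1/n)$ uniformly on $\Theta$. Jensen's inequality applied to (\ref{eq:loj}) proves (ii).
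\end{proof}

\end{document}
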